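\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\sfd}{\mathsf d}
\newcommand{\mm}{\mathfrak m}
\newcommand{\e}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\cl}[1]{\overline{\mathcal P_{#1}}^{\square}}

\title{A Short Proof of the Representation of Pyramids\\ by Extended Metric Measure Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gromov's pyramids and the extended metric measure spaces (emm-spaces) of Ambrosio--Gigli--Savar\'e are two ways of enlarging the class of metric measure spaces. Gigli--Suzuki--Vincini (2026) proved that every pyramid is the box closure of the family of metric measure spaces dominated by a single emm-space. They also proved that, for a concentrated pyramid, this emm-space is unique up to isomorphism and no closure is needed, whereas uniqueness fails in general.

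We give a short proof of all these statements. Existence and uniqueness come from one construction: countably many emm-spaces lying below a pyramid have a common upper bound lying below it. For a concentrated pyramid, counting $1$-Lipschitz functions shows that every representative is maximal, and a maximal element of a directed family is the greatest one. Non-uniqueness is shown by two spaces of coin tosses. A variant of this example shows that the family dominated by an emm-space need not be box-closed.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

\paragraph{Pyramids.}
Pyramids were devised by Gromov \cite[Chapter~$3\frac12$]{Gro99} as limits for sequences of spaces of growing dimension. An \emph{mm-space} is a triple $(X,\sfd_X,\mm_X)$ in which $\sfd_X$ is a complete separable metric and $\mm_X$ is a Borel probability measure. One writes $Y\prec X$ when $\mm_Y$ is the image of $\mm_X$ under a $1$-Lipschitz map defined on the support of $\mm_X$. The isomorphism classes of mm-spaces form a set $\cX$, metrised by the box distance $\square$ (see Section~\ref{ss:box}). Following \cite{Shi16}, we call $\cP\subset\cX$ a \emph{pyramid} when
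\begin{itemize}
\item[(P1)] it is a nonempty $\square$-closed set;
\item[(P2)] $Y\prec X\in\cP$ implies $Y\in\cP$;
\item[(P3)] any two of its elements have a common $\prec$-upper bound in $\cP$.
\end{itemize}
For an mm-space $Y$, the $1$-Lipschitz functions modulo constants form a compact metric space $\cL_1(Y)$ under the quotient Ky Fan distance. A pyramid $\cP$ is \emph{concentrated} when $\{\cL_1(Y):Y\in\cP\}$ is Gromov--Hausdorff precompact \cite[Definition~2.10]{GSV26}.

\paragraph{Extended metric measure spaces.}
A pyramid need not have a greatest element, so one looks for it in a larger class of spaces. An \emph{emm-space} \cite{AGS14} consists of a Polish space $(X,\tau_X)$, a Borel probability measure $\mm_X$, and a complete distance $\sfd_X:X\times X\to[0,\infty]$. The distance is required to be $\tau_X\times\tau_X$-lower semicontinuous and to induce a topology containing $\tau_X$. Topological terms always refer to $\tau_X$. Every mm-space is an emm-space.

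A measure-preserving map $F:X\to Y$ between emm-spaces is a \emph{domination} if it is $1$-Lipschitz on some conull set, and an \emph{isomorphism} if it is isometric on some conull set \cite{SY26,GSV26}. We write $Y\prec X$, respectively $X\cong Y$, when such a map exists, and put
\[
\cP_X:=\{Y\in\cX:Y\prec X\}.
\]
We say that $X$ \emph{lies below} a pyramid $\cP$ if $\cP_X\subset\cP$, and that $X$ \emph{represents} $\cP$ if $\cl X=\cP$.

\subsection{Main results}

\paragraph{Pyramid representation.}
Our purpose is to give a short proof of the following theorem of Gigli, Suzuki and Vincini.

\begin{theorem}[{\cite[Theorem~1.1]{GSV26}}]\label{t:main}\
\begin{itemize}
\item \textup{(Theorem~\ref{t:exist})} Each pyramid $\cP$ equals $\cl X$ for some emm-space $X$.
\item \textup{(Theorem~\ref{t:unique})} When $\cP$ is concentrated, all such spaces $X$ are isomorphic, and they satisfy
\[
\cP=\cP_X=\cl X.
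\]
\item \textup{(Example~\ref{e:nonunique})} Without concentration uniqueness can fail: there are non-isomorphic emm-spaces $X_1,X_2$ with $\cl{X_1}=\cl{X_2}$.
\end{itemize}
\end{theorem}

\paragraph{Upper bounds and rigidity.}
The first two assertions follow from two properties of the Lipschitz order.

\begin{theorem}\label{t:order}
Let $\cP$ be a pyramid.
\begin{itemize}
\item \textup{(Proposition~\ref{p:bound})} Countably many emm-spaces lying below $\cP$ are always dominated by a single emm-space lying below $\cP$.
\item \textup{(Proposition~\ref{p:rigid})} If $\cP$ is concentrated, $X$ represents $\cP$ and $W$ lies below $\cP$, then every domination $W\to X$ is an isomorphism.
\end{itemize}
\end{theorem}

Indeed, such an upper bound for a dense sequence in $\cP$ represents $\cP$. In the concentrated case, such an upper bound for two representatives is isomorphic to both. Likewise, such an upper bound for a representative $X$ and a space $Y\in\cP$ is isomorphic to $X$, so that $Y\in\cP_X$.

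The question whether $\cP_X$ is $\square$-closed for every emm-space $X$ is left open in \cite[Section~1.3]{GSV26}. Example~\ref{e:nonclosed} answers it in the negative.

\subsection{Further remarks}

\paragraph{Comparison to the original proof.}
In \cite{GSV26} the representative is an inverse limit. It is identified by means of an adapted Kuratowski embedding (Proposition~3.19 there), an extension theorem preserving both continuity and the Lipschitz constant (Lemma~3.23), cylindrical approximation (Proposition~3.25) and \cite[Theorem~4.47]{Shi16}. We replace this chain by one covering argument on a compact set, in Lemma~\ref{l:marginal}.

For concentrated pyramids, \cite{GSV26} first proves compactness of $\cL_1(X)$ through inverse limits (Lemma~4.11, Theorem~4.12). Compactness results for measurable maps (Lemmas~4.7 and~4.8, Corollary~4.9) are then used once to close $\cP_X$ and again to construct dominations between representatives (Proposition~4.10, Theorem~4.13). We need none of these steps, because the construction used for existence already supplies the maps. Finally, the non-uniqueness example in \cite{GSV26} rests on Laplace spectra and the invariance of Cheeger energies. Our two spaces are distinguished by a single value of the distance.

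\paragraph{Related work and borrowed ideas.}
Lemmas~\ref{l:inverse} and~\ref{l:coord} are due to Suzuki and Yokota \cite[Proposition~2.9, Lemma~2.10]{SY26}; we include their proofs in essentially the original form. Lemma~\ref{l:mcshane} is McShane's formula \cite{McS34} with an additive error, as in \cite[Lemma~5.4]{Shi16} and \cite[Proposition~3.8]{Yok26}. The covering argument is that of Dini's theorem; compare \cite[Section~3]{LP21} for increasing distances, and \cite[Corollary~3.24]{GSV26} for the use of Lusin's theorem.

Upper bounds for mm-spaces are constructed in \cite[Lemma~6.10]{Shi16}, whose use of joint laws we adapt, and inside a pyramid in \cite{KY22}. The count in Proposition~\ref{p:rigid} is the classical proof that a compact metric space is not isometric to a proper subset of itself \cite[Theorem~1.6.14]{BBI01}. That fact is applied to $\cL_1(X)$ in \cite[Theorem~4.13]{GSV26}. Example~\ref{e:nonunique} is a discrete version of \cite[Example~3.29]{GSV26}. Representations by separable extended spaces are studied in \cite{Miy26}.

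\section{Preliminaries}

Maps and conull sets are taken to be Borel. This loses nothing, since a map into a Polish space that is measurable for the completed measure agrees almost everywhere with a Borel map. Dominations compose, so $\prec$ is transitive.

For an emm-space $X$, let $\Lip_1(X)$ be the set of Borel functions $X\to\R$ that are $1$-Lipschitz on some conull set. Put
\[
\sfd_{\sf KF}(f,g):=\inf\{r>0:\mm_X(|f-g|>r)\le r\},\qquad
\delta(f,g):=\inf_{c\in\R}\sfd_{\sf KF}(f,g+c).
\]
These are pseudometrics on Borel functions, and they are unchanged by pull-back under measure-preserving maps. The space $\cL_1(X)$ is the metric quotient of $(\Lip_1(X),\delta)$.

On an mm-space, a conull set meets the support in a dense subset, from which $1$-Lipschitz maps into complete metric spaces extend. Hence $\prec$, $\cong$ and $\cL_1$ keep their classical meanings for mm-spaces. In particular, by (P2), every $Y\in\cP$ lies below $\cP$.

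\subsection{Metric measure spaces}\label{ss:box}

The \emph{box distance} $\square(Y,Z)$ is the infimum of the numbers $\e>0$ with the following property. There are a Polish space $\Omega$ with a Borel probability measure, measure-preserving maps $\psi:\Omega\to Y$ and $\varphi:\Omega\to Z$, and a set $K\subset\Omega$ of measure at least $1-\e$, such that
\begin{equation}\label{e:box}
|\sfd_Y(\psi(s),\psi(t))-\sfd_Z(\varphi(s),\varphi(t))|\le\e,\qquad s,t\in K.
\end{equation}
The usual definition takes $\Omega=[0,1)$. It gives the same number, since every such $\Omega$ receives a measure-preserving map from $[0,1)$ \cite[Lemma~4.2]{Shi16}.

Besides basic measure theory, including the theorems of Lusin and Prokhorov, we use three textbook facts.
\begin{itemize}
\item[(F1)] $(\cX,\square)$ is a separable metric space \cite[Chapter~4]{Shi16}.
\item[(F2)] If probability measures $\mu_n$ converge weakly to $\mu$ on a complete separable metric space $(S,\sfd)$, then $\square((S,\sfd,\mu_n),(S,\sfd,\mu))\to0$ \cite[Proposition~4.12]{Shi16}.
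\item[(F3)] In a Gromov--Hausdorff precompact family of compact metric spaces, for each $\e>0$ the $\e$-separated subsets have uniformly bounded cardinality \cite[Lemma~3.12]{Shi16}.
\end{itemize}
Throughout, \emph{$\e$-separated} means that all pairwise distances are strictly greater than $\e$.

\begin{lemma}[McShane's formula]\label{l:mcshane}
Let $\psi:K\to Y$ and $\varphi:K\to Z$ be maps from a nonempty set to metric spaces, with
\[
\sfd_Y(\psi(s),\psi(t))\le\sfd_Z(\varphi(s),\varphi(t))+\e,\qquad s,t\in K.
\]
For every $1$-Lipschitz $u:Y\to\R$ there is a $1$-Lipschitz $\hat u:Z\to\R$ such that
\[
0\le u\circ\psi-\hat u\circ\varphi\le\e\quad\text{on }K.
\]
\end{lemma}

\begin{proof}
Set $\hat u(z):=\inf_{s\in K}\{u(\psi(s))+\sfd_Z(z,\varphi(s))\}$. At $z=\varphi(t)$ every term is at least $u(\psi(t))-\e$, and the term $s=t$ equals $u(\psi(t))$. An infimum of $1$-Lipschitz functions that is finite at one point is finite everywhere and $1$-Lipschitz.
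\end{proof}

\subsection{Extended metric measure spaces}

Let $I$ be a finite or countable set and $\mu$ a Borel probability measure on $\R^I$. We write $\R^I_\mu$ for $\R^I$ with the product topology, the measure $\mu$ and the distance $\ell_\infty(x,y):=\sup_i|x_i-y_i|$. This distance is complete, it is a supremum of continuous functions, and its convergent sequences converge coordinatewise. Thus $\R^I_\mu$ is an emm-space. Its \emph{marginal} on a finite set $J\subset I$ is the mm-space $\R^J_{p_\#\mu}$, where $p:\R^I\to\R^J$ is the projection.

\begin{lemma}[Inverses]\label{l:inverse}
If $X\cong Y$, then $Y\cong X$.
\end{lemma}

\begin{proof}
Let $F:X\to Y$ be measure-preserving and isometric, hence injective, on a conull set $E$. By Lusin's theorem we may assume that $E$ is a countable union of compact sets $K_j$ on each of which $F$ is continuous. Then $F(E)$ is $\sigma$-compact and conull. The isometry $G:=(F|_E)^{-1}$ is continuous on each $F(K_j)$, hence Borel. Extend it by a constant. Since $G\circ F$ is the identity on $E$, we have $G_\#\mm_Y=\mm_X$.
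\end{proof}

\begin{lemma}[Coordinates]\label{l:coord}
Every emm-space $X$ admits functions $g_1,g_2,\ldots\in\Lip_1(X)$ and a conull set $E$ such that
\[
\sfd_X(x,y)=\sup_k|g_k(x)-g_k(y)|,\qquad x,y\in E.
\]
In other words, $X\cong\R^\N_\mu$, where $\mu$ is the law of $(g_k)_{k\in\N}$.
\end{lemma}

\begin{proof}
Let $E=\bigcup_jK_j$ be conull with each $K_j$ compact, and let $\mathcal U$ be a countable base of $\tau_X$. Enumerate the functions
\[
g=\min\{r,\sfd_X(\cdot,K_j\cap\overline U)\},\qquad r,j\in\N,\quad U\in\mathcal U,
\]
where $\sfd_X(\cdot,\emptyset)=\infty$. They are $1$-Lipschitz. They are Borel, because minimising a jointly lower semicontinuous function over a compact set in one variable gives a lower semicontinuous function of the other.

Let $x,y\in E$ and $0\le t<\sfd_X(x,y)$. The set $\{\sfd_X(x,\cdot)>t\}$ is an open neighbourhood of $y$, so it contains $\overline U$ for some $U\in\mathcal U$ with $y\in U$. Take $j$ with $y\in K_j$, and $r\ge t$. The corresponding function satisfies $g(y)=0$ and $g(x)\ge t$.
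\end{proof}

\section{Representation of pyramids}

\subsection{Common upper bounds}

We first show that lying below a pyramid can be tested on finite marginals.

\begin{lemma}[Finite marginals]\label{l:marginal}
Let $W=\R^I_\nu$, and let $J_1\subset J_2\subset\cdots$ be finite sets with union $I$. If for every $n$ the marginal $W_n$ of $W$ on $J_n$ belongs to a pyramid $\cP$, then $W$ lies below $\cP$.
\end{lemma}

\begin{proof}
Let $F:W\to Y$ be a domination with $Y\in\cX$, let $\e\in(0,1)$, and let $p_n:W\to W_n$ be the projections. Lusin's theorem gives a compact set $K$ with $\nu(K)\ge1-\e$ on which $F$ is continuous and $1$-Lipschitz. The sets
\[
\{(x,y)\in K\times K:\ \sfd_Y(Fx,Fy)<\ell_\infty(p_nx,p_ny)+\e\},\qquad n\in\N,
\]
form an increasing open cover of $K\times K$. Fix $n$ for which the set is all of $K\times K$.

Apply Lemma~\ref{l:mcshane} to $\psi=F|_K$ and $\varphi=p_n|_K$, and define a pseudometric on $W_n$ by
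\[
\rho(z,z'):=\sup\{|\hat u(z)-\hat u(z')|:\ u:Y\to\R\text{ is $1$-Lipschitz}\}.
\]
Let $Z$ be the completion of the metric quotient of $(W_n,\rho)$, with the image measure. Since $\rho\le\ell_\infty$, it is an mm-space dominated by $W_n$, so $Z\in\cP$ by (P2).

For $x,y\in K$, the numbers $\hat u(p_nx)-\hat u(p_ny)$ and $u(Fx)-u(Fy)$ differ by at most $\e$. Taking the supremum over $u$ gives
\[
|\rho(p_nx,p_ny)-\sfd_Y(Fx,Fy)|\le\e,\qquad x,y\in K.
\]
This is \eqref{e:box} with $\Omega=W$, so $\square(Y,Z)\le\e$. As $\e$ is arbitrary, (P1) gives $Y\in\cP$.
\end{proof}

\begin{proposition}[Common upper bound]\label{p:bound}
If the emm-spaces $Y_1,Y_2,\ldots$ lie below a pyramid $\cP$, then there is an emm-space $W$ lying below $\cP$ with $Y_i\prec W$ for all $i$.
\end{proposition}

\begin{proof}
By Lemmas~\ref{l:inverse} and~\ref{l:coord} we may assume $Y_i=\R^\N_{\mu_i}$. We construct the law of an infinite random matrix whose $i$-th row has law $\mu_i$.

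The marginal $Y_{i,n}$ of $Y_i$ on $\{1,\ldots,n\}$ belongs to $\cP_{Y_i}\subset\cP$. By (P3) there are $Z_n\in\cP$ and dominations $Z_n\to Y_{i,n}$ for $i\le n$. Use these maps as the rows of an $n\times n$ matrix and pad it with zeros. This gives a map $Z_n\to\R^{\N\times\N}$ that is $1$-Lipschitz on a conull set. Let $\nu_n$ be its law, and put $J_l:=\{1,\ldots,l\}^2$. For $n\ge l$:
\begin{itemize}
\item[(a)] the marginal of $\R^{\N\times\N}_{\nu_n}$ on $J_l$ belongs to $\cP$, as it is dominated by $Z_n$;
\item[(b)] for $i\le l$, the first $l$ entries of the $i$-th row have law $\mm_{Y_{i,l}}$ under $\nu_n$.
\end{itemize}
By (b), the law of each entry is eventually independent of $n$. Hence $(\nu_n)$ is tight on the countable product $\R^{\N\times\N}$, and a subsequence converges weakly to some $\nu$. Set $W:=\R^{\N\times\N}_\nu$.

By (a), (F2) and (P1), the marginal of $W$ on each $J_l$ belongs to $\cP$. So $W$ lies below $\cP$ by Lemma~\ref{l:marginal}. By (b), the $i$-th row has law $\mu_i$ under $\nu$, so the projection to this row is a domination $W\to Y_i$.
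\end{proof}

\subsection{Emm-representation of general pyramids}

\begin{theorem}[Existence]\label{t:exist}
Every pyramid $\cP$ is represented by an emm-space.
\end{theorem}

\begin{proof}
By (F1), $\cP$ contains a dense sequence $(Y_i)$. Proposition~\ref{p:bound} gives an emm-space $W$ with $\{Y_i:i\in\N\}\subset\cP_W\subset\cP$. Now take closures.
\end{proof}

\begin{remark}
The spaces $Z$ in the proof of Lemma~\ref{l:marginal} are dominated by $W$ through maps that are continuous and everywhere $1$-Lipschitz. Spaces dominated in this stronger sense are therefore already dense in $\cP$. This is the refinement recorded in \cite[Theorem~3.28]{GSV26}.
\end{remark}

\subsection{Examples}

For a sequence $a=(a_n)$ of positive numbers, let $C_a:=\R^\N_\mu$, where $\mu$ is the product of the uniform measures on the sets $\{0,a_n\}$. Let $\sigma_n$ replace the coordinate $x_n$ by $a_n-x_n$. This map preserves $\mu$. Hence, for every conull set $E$,
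\begin{equation}\label{e:flip}
x,\sigma_nx\in E\quad\text{and}\quad\ell_\infty(x,\sigma_nx)=a_n\qquad\text{for almost every }x.
\end{equation}

\begin{example}[Non-uniqueness]\label{e:nonunique}
Let $X_1:=C_{(1,1,1,\ldots)}$ and $X_2:=C_{(1/2,1,1,\ldots)}$. Halving the first coordinate is a domination $X_1\to X_2$, and deleting it is a domination $X_2\to X_1$. Hence $\cP_{X_1}=\cP_{X_2}$. By \eqref{e:flip}, every conull subset of $X_2$ contains two points at distance $1/2$, whereas the conull subset $\{0,1\}^\N$ of $X_1$ contains no such pair. So $X_1$ and $X_2$ are not isomorphic.

The common family is the pyramid of all mm-spaces whose support has diameter at most $1$. Indeed, $X_1$ admits a measure-preserving map to $[0,1)$, hence to any such space, and every such map is a domination. By Theorem~\ref{t:unique} below, this pyramid is not concentrated.
\end{example}

\begin{example}[$\cP_X$ need not be closed]\label{e:nonclosed}
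Let $X:=C_a$ with $a_n=n/(n+1)$, and let $T_r$ be the space $\{0,r\}\subset\R$ with the uniform measure. The coordinate projections give $T_{a_n}\in\cP_X$, and $T_{a_n}\to T_1$ in the box distance. Suppose that $F:X\to T_1$ is a domination. Since $a_n<1$, \eqref{e:flip} gives $F\circ\sigma_n=F$ almost everywhere for every $n$. By Kolmogorov's zero--one law $F$ is almost everywhere constant, a contradiction. Thus $T_1\in\cl X\setminus\cP_X$.
\end{example}

\section{Concentrated pyramids and their emm-spaces}

\subsection{Counting observables}

For an emm-space $X$ and $\e>0$, let $N(X,\e)\in\N\cup\{\infty\}$ be the supremum of the cardinalities of the finite $\e$-separated subsets of $(\Lip_1(X),\delta)$. This number depends only on $\cl X$.

\begin{lemma}\label{l:count}
For every emm-space $X$ and every $\e>0$,
\[
N(X,\e)=\sup\bigl\{N(Y,\e):Y\in\cl X\bigr\}.
\]
\end{lemma}

\begin{proof}
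Let $f_1,\ldots,f_k\in\Lip_1(X)$ be $\e$-separated, with joint law $\mu$. Then $\R^k_\mu\in\cP_X$, and the $k$ coordinate functions on $\R^k_\mu$ are $\e$-separated. This proves ``$\le$''.

Conversely, let $Y\in\cl X$ and let $u_1,\ldots,u_k\in\Lip_1(Y)$ be $\e$-separated. They are $(\e+2\eta)$-separated for some $\eta\in(0,1)$, and $1$-Lipschitz on a common conull set $Y_0$. Choose $Z\in\cP_X$ with $\square(Y,Z)<\eta$, and take $\Omega,\psi,\varphi,K$ as in \eqref{e:box} with $\eta$ in place of $\e$. After removing a null set from $K$, we have $\psi(K)\subset Y_0$. Lemma~\ref{l:mcshane}, applied with $Y_0$, gives $\hat u_i\in\Lip_1(Z)$ with
\[
\sfd_{\sf KF}(\hat u_i\circ\varphi,u_i\circ\psi)\le\eta.
\]
By the triangle inequality, $\hat u_1,\ldots,\hat u_k$ are $\e$-separated. So are their pull-backs under a domination $X\to Z$, whence $k\le N(X,\e)$.
\end{proof}

\subsection{Rigidity and uniqueness}

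\begin{proposition}[Rigidity]\label{p:rigid}
Let $\cP$ be a concentrated pyramid, let $X$ represent $\cP$, and let $W$ lie below $\cP$. Then every domination $F:W\to X$ is an isomorphism.
\end{proposition}

\begin{proof}
Since $\cP_X\subset\cP_W\subset\cP$, the space $W$ also represents $\cP$. By Lemma~\ref{l:count} and (F3),
\[
N(W,\e)=N(X,\e)<\infty\qquad\text{for all }\e>0.
\]
Take an $\e$-separated family $f_1,\ldots,f_k\in\Lip_1(X)$ with $k=N(X,\e)$. The functions $f_i\circ F$ form an $\e$-separated family in $\Lip_1(W)$ that cannot be enlarged. Thus each $g\in\Lip_1(W)$ satisfies $\delta(g,f_i\circ F)\le\e$ for some $i$.

Fix $g$ and let $\e\to0$. Absorbing additive constants, we obtain $h_j\in\Lip_1(X)$ with $h_j\circ F\to g$ in measure, and almost everywhere along a subsequence. Therefore, for all $v,w$ in a conull set depending on $g$,
\[
|g(v)-g(w)|=\lim_j|h_j(Fv)-h_j(Fw)|\le\sfd_X(Fv,Fw).
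\]
Apply this to the countably many functions given by Lemma~\ref{l:coord} for $W$. We get $\sfd_W(v,w)\le\sfd_X(Fv,Fw)$ for all $v,w$ in a conull set. The opposite inequality holds on a conull set because $F$ is a domination.
\end{proof}

\begin{theorem}[Uniqueness]\label{t:unique}
Let $X$ represent a concentrated pyramid $\cP$. Then $X$ dominates every emm-space lying below $\cP$, and in particular $\cP=\cP_X=\cl X$. Moreover, every emm-space representing $\cP$ is isomorphic to $X$.
\end{theorem}

\begin{proof}
Let $Y$ lie below $\cP$. Proposition~\ref{p:bound} gives $W$ lying below $\cP$ with $X,Y\prec W$. By Proposition~\ref{p:rigid} and Lemma~\ref{l:inverse} we have $X\cong W$, hence $Y\prec X$. Letting $Y$ range over $\cP$ gives $\cP=\cP_X$. If $Y$ represents $\cP$, then Proposition~\ref{p:rigid} also gives $W\cong Y$, so $X\cong Y$.
\end{proof}

Together with Theorem~\ref{t:exist} and Example~\ref{e:nonunique}, this proves Theorem~\ref{t:main}.

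\begin{remark}[Concentrated emm-spaces]
Lemma~\ref{l:count} also recovers \cite[Theorem~4.12]{GSV26}: if $X$ represents a pyramid $\cP$, then $\cP$ is concentrated exactly when $\cL_1(X)$ is compact. Indeed, $\Lip_1(X)$ is closed under convergence in measure, so $\cL_1(X)$ is complete. It is therefore compact exactly when $N(X,\e)$ is finite for all $\e>0$. The spaces $\cL_1(Y)$ have diameter at most $1$. So by Lemma~\ref{l:count} and Gromov's precompactness criterion \cite[Section~7.4]{BBI01}, this finiteness is equivalent to the concentration of $\cP$.
\end{remark}

\end{document}
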